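# A FIRST-ORDER CRITERION FOR REDUCING CONSTRAINED MAXIMA TO SADDLE-POINTS

Claude

*Autonomous unpublished manuscript*

## I. Introduction

**I.1.** Consider the problem of maximizing $f(x)$, $x\in\mathbb R^N$, subject to $g(x)\ge 0$, where $g=(g_1,\dots,g_M)$. An equality is written as two inequalities, and sign restrictions on $x$ are counted among the constraints. The Lagrangian is

$$L(x,y)=f(x)+y\cdot g(x),\qquad y\ge 0. \tag{1}$$

When $f$ and $g$ are not concave, a constrained maximum need not give a saddle-point of (1). Arrow and Hurwicz [1] therefore replaced (1) by

$$f(x)+\sum_m y_m\bigl[1-(1-g_m(x))^{1+\eta}\bigr], \tag{2}$$

where we take $\eta$ to be an even integer. We ask which maxima can be made saddle-points by some continuously differentiable modification of (1).

**I.2.** The following results are known.

**A.** ([1], Theorem 3.) Let $f$ and $g$ be twice continuously differentiable, and let the maximum be regular. This means that, after redundant constraints are discarded, the active gradients are independent, the multipliers are non-zero, and a second-order sufficient condition holds. Then for large $\eta$ the expression (2) has a strict local saddle-point, with negative definite Hessian in $x$. (In [1] the sign restrictions stay in the strategy set, and these statements are relative to them.)

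**B.** (Rockafellar [2, 3].) The first two regularity conditions can be dropped if (2) is replaced by the quadratic augmented Lagrangian

$$f(x)+\sum_m\ \max_{s\le g_m(x)}\bigl(y_ms-\tfrac12\eta s^2\bigr). \tag{3}$$

The second-order sufficient condition, with a single multiplier, is equivalent to a local saddle-point of (3) with quadratic decrease in $x$. Other expressions, conic constraints and global saddle-points are treated under second-order sufficient conditions in [4, 5, 6, 7].

**C.** (Rockafellar [8].) The expression (3) has a local saddle-point of concave-convex type exactly when a "variational sufficient condition" holds. Strong concavity around that point requires the *strong* second-order condition.

**D.** Saddle-points can be characterized abstractly through the optimal value of the perturbed problem [2]. Under suitable compactness assumptions the global question reduces to the local one (Dolgopolik [7, 9]). For non-differentiable modifications it reduces to the exactness of a penalty function [9].

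Thus, for differentiable modifications, the general conditions on $f$ and $g$ known to us require second-order sufficiency or some form of local concavity.

**I.3. Results.** Neither requirement is needed. Call a multiplier $\bar y$ *qualified* if the system $g(x)\ge0$, $\bar y\cdot g(x)=0$ has a local linear error bound. This holds, for example, if the multiplier is unique or the constraints are affine. We use a family of modified Lagrangians $\phi$ which, like (2), are continuously differentiable, linear in $y$, and additive over the constraints.

1. If $f,g\in C^1$, every strict local maximum with a qualified multiplier is a strict local saddle-point of some $\phi$. Under a boundedness condition the saddle-point is global, provided one multiplier is valid and qualified at all global maximizers (Theorem 3).

2. The qualification is the weakest possible for the class of $C^1$ maximands with a given gradient. If multipliers exist but none is qualified, some such maximand has a strict maximum that no $C^1$ modification, in the broad sense of II.3.2, turns into a saddle-point (Theorem 4).

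3. For a qualified multiplier and Hölder continuous gradients, one inequality between first derivatives and values determines exactly how much curvature the modification needs (Theorem 5). With Lipschitz gradients and the appropriate error bound, this gives necessary and sufficient conditions for local saddle-points of (2) and (3). It contains A and covers problems outside both B and C.

4. For $C^2$ data with quadratic growth in the sense of (13), and without any qualification, a differentiable modification exists exactly when the Hessian of (1) is negative *semi*definite on the critical cone. If that Hessian is definite on the cone, one redundant constraint gives (2) a negative definite Hessian, without the strong condition in C (Theorem 6).

**I.4. Sources of the methods.** Theorem 4 is modeled on the theorem of Gould and Tolle [10] on the weakest qualification for the existence of multipliers. For a unique maximizer and multiplier, the first step in the proof of Theorem 3 is close to known differentiability results for the optimal value [11]. Regularity of the system $g\ge0$, $\bar y\cdot g=0$ has been used to obtain second-order necessary conditions [12]. Other borrowed arguments are credited where they occur.

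## II. A Modified Lagrangian with a General Gauge

**II.1.** Theorems 1 and 2 are preparatory. Theorem 3 is the main existence theorem, and Theorem 4 is its converse. Theorems 5 and 6 describe what further smoothness gives. Throughout, $f$ and $g$ are of class $C^1$ on $\mathbb R^N$.

**II.2.1. Conventions.** The Euclidean norm is $|\cdot|$, and $|y|_1=\sum_m|y_m|$. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, componentwise for vectors. The Jacobian of $g$ is $\nabla g$, and $\nabla L$ is the gradient of $L$ in $x$. The letter $K$ denotes a positive constant that may change from line to line.

**II.2.2. Symbols.**

(N.1) $C=\{x: g(x)\ge0\}$. For $x\in C$, the set of multipliers is
$$\Lambda(x)=\{y\ge0:\ y\cdot g(x)=0,\ \nabla L(x,y)=0\}.$$

(N.2) For $y\ge0$, $F_y=\{x\in C: y\cdot g(x)=0\}$.

(N.3) The vector $e_y(x)$ has $m$-th component $g_m(x)$ if $y_m>0$, and $\min(g_m(x),0)$ if $y_m=0$. The *residual* $r_y(x)$ is the largest absolute value of these components. It is locally Lipschitz and vanishes exactly on $F_y$. Also $y\cdot g=y\cdot e_y$, and $g_m^-\le r_y$ for all $m$.

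(N.4) A *gauge* is an odd, continuous, strictly increasing function $\theta:\mathbb R\to\mathbb R$. We specify it by its values for $s>0$. For $\eta>0$ put
$$\Omega(t)=\int_0^t\theta(s)\,ds,\qquad p(t)=\int_0^t e^{-\eta\theta(s)}\,ds .$$

(N.5) The modified Lagrangian is
$$\phi(x,y)=f(x)+\sum_m y_m\,p(g_m(x))-\eta\sum_m\Omega(g_m^-(x)).$$

(N.6) A pair $\bar x\in X$, $\bar y\ge 0$ is a *saddle-point on $X$* if
$$\phi(x,\bar y)\le\phi(\bar x,\bar y)\le\phi(\bar x,y)\qquad(x\in X,\ y\ge0).$$
It is *local* if $X$ is a neighborhood of $\bar x$, and *strict* if the first inequality is strict for $x\ne\bar x$.

*Note.* The function $p$ is concave and strictly increasing, with $p(0)=0$ and $p'(0)=1$. The gauge $\theta(s)=s$ gives the familiar exponential rescaling. Taking $\theta(s)=-\log(1-s)$ near zero, although this function is not odd, gives the bracket in (2) divided by $1+\eta$. The last sum in (N.5) vanishes on $C$. It enforces the constraints whose multipliers are zero.

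**II.3.1. Theorem 1.** *Fix a gauge and $\bar y\ge0$.*

*(a) The second inequality in (N.6) holds if and only if $\bar x\in F_{\bar y}$. In that case $\phi(\bar x,\bar y)=f(\bar x)$. At a saddle-point on $X$, $\bar x$ maximizes $f$ on $C\cap X$.*

*(b) Let $\bar x\in F_{\bar y}$. Then $(\bar x,\bar y)$ is a local saddle-point for some $\eta$, or equivalently for all large $\eta$, if and only if, for some $K$,*
$$L(x,\bar y)\le f(\bar x)+K\,\Omega(r_{\bar y}(x))\quad\text{near }\bar x. \tag{4}$$
*If (4) holds and $\bar x$ is a strict local maximum on $C$, the saddle-point is strict for large $\eta$.*

*Proof.* Part (a) follows because $\phi$ is affine in $y$, $p(t)$ has the sign of $t$, and $\phi\ge f$ on $C$.

For $0\le u\le1$, both $1-e^{-u}$ and $e^u-1$ lie between $u/2$ and $2u$. Hence
$$\tfrac12\eta\,\Omega(t)\le t-p(t)\le2\eta\,\Omega(t)\qquad\text{if }\eta\theta(|t|)\le1.$$
Summing over the constraints gives
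$$\beta_1\eta\,\Omega(r_{\bar y}(x))\le L(x,\bar y)-\phi(x,\bar y)\le\beta_2\eta\,\Omega(r_{\bar y}(x))\qquad\text{if }\eta\theta(r_{\bar y}(x))\le1. \tag{5}$$
Here $\beta_1$ is the least of $1$ and the positive numbers $\bar y_m/2$, and $\beta_2=M+2|\bar y|_1$. Since $r_{\bar y}(x)\to0$ as $x\to\bar x$, the equivalence in (b) follows.

If $\beta_1\eta>K$, then near $\bar x$ we have $\phi(x,\bar y)<f(\bar x)$ off $F_{\bar y}$. On $F_{\bar y}$ we have $\phi(x,\bar y)=f(x)$. This gives strictness. ∎

**II.3.2. Smooth supports. Theorem 2.** The negative results will concern a much larger class than (N.5).

*Definition.* A *smooth support* for $f$ at $\bar x\in C$ is a $C^1$ function $\Phi(x,v,u)$, defined near the base point $(\bar x,f(\bar x),g(\bar x))$, such that
$$\Phi(x,v,u)\ge v\ \text{ whenever }u\ge0,\qquad \Phi(x,f(x),g(x))\le f(\bar x)\ \text{ near }\bar x.$$
Its *multiplier* is the gradient $\Phi_u$ at the base point.

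A local saddle-point of (2), (3) or (N.5) gives a smooth support: fix $y$ at its saddle value and write $v,u$ for $f,g$. The definition also allows non-separable expressions and multipliers that depend on $x$.

**Theorem 2.** *If $\Phi$ is a smooth support with multiplier $\bar y$, then $\bar y\in\Lambda(\bar x)$, and near $\bar x$*
$$f(\bar x)\ \ge\ \Phi(x,f(x),g(x))\ \ge\ L(x,\bar y)-\varepsilon(x)\,r_{\bar y}(x), \tag{6}$$
*where $\varepsilon(x)\to0$ as $x\to\bar x$.*

*Proof.* On the set $u\ge0$, the function $\Phi-v$ attains its minimum, zero, at the base point. At that point, therefore, $\Phi_x=0$, $\Phi_v=1$, $\bar y\ge0$ and $\bar y\cdot g(\bar x)=0$. Since $\Phi(x,f(x),g(x))$ has a local maximum at $\bar x$, we get $\nabla L(\bar x,\bar y)=0$.

The vector $u'=g(x)-e_{\bar y}(x)$ is non-negative and tends to $g(\bar x)$. By the mean value theorem,
$$\Phi(x,f(x),g(x))\ge\Phi(x,f(x),u')+\bar y\cdot e_{\bar y}(x)-\varepsilon(x)r_{\bar y}(x).$$
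The first term on the right is at least $f(x)$, and the second equals $\bar y\cdot g(x)$. ∎

**II.3.3. Definition of a qualified multiplier.** A vector $y\in\Lambda(\bar x)$ is *qualified at $\bar x$* if, for some $\kappa$,
$$\operatorname{dist}(x,F_y)\le\kappa\,r_y(x)\quad\text{near }\bar x. \tag{7}$$
Condition (7) depends only on $g$ and on which components of $y$ are positive.

*Note.* Appendix 1 shows that (7) holds if $\Lambda(\bar x)$ is a single point, in particular if the active gradients are independent. It also shows that (7) holds if $g$ is affine. By Janin's error bound [13], (7) holds whenever every subfamily of the active gradients has constant rank near $\bar x$.

**II.3.4. Theorem 3.** *Let $X$ be closed, $\bar x\in C\cap X$ and $f^*=f(\bar x)$. Put $S=\{x\in C\cap X: f(x)=f^*\}$. Assume:*

*(i) $f\le f^*$ at all points of $C$ in some open set containing $X$;*

*(ii) for each $t\ge0$ the set $X_t=\{x\in X: f(x)\ge f^*-1,\ \max_m g_m^-(x)\le t\}$ is bounded;*

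*(iii) one vector $\bar y$ belongs to $\Lambda(s)$, and is qualified at $s$, for every $s\in S$.*

*Then there is a gauge such that, for all large $\eta$, $(\bar x,\bar y)$ is a saddle-point of $\phi$ on $X$, and the maximizers of $\phi(\cdot,\bar y)$ on $X$ are exactly the points of $S$.*

*In particular, a strict local maximum with a qualified multiplier is a strict local saddle-point of some $\phi$.*

*Note.* For the last assertion take $X$ to be a small closed ball. For a global saddle-point take $X=\mathbb R^N$. In that case a common multiplier is also necessary. Indeed, at a saddle-point each $s\in S$ satisfies $f^*\le\phi(s,\bar y)\le f^*$. Hence $\bar y\cdot g(s)=0$, and $s$ maximizes $\phi(\cdot,\bar y)$, whose gradient there is $\nabla L(s,\bar y)$.

**II.3.5. Proof of Theorem 3.** Write $L(x)$, $r$, $F$ for $L(x,\bar y)$, $r_{\bar y}$, $F_{\bar y}$. Put
$$\mu(t)=\sup\{L(x)-f^*:\ x\in X,\ r(x)\le t\}.$$
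Then $\mu\ge0$ and $\mu(0)=0$.

**A.** We first show that
$$\mu(t)=o(t)\qquad(t\downarrow0). \tag{8}$$
Otherwise there are $\varepsilon>0$, $t_k\downarrow0$ and $x_k\in X$ with $r(x_k)\le t_k$ and $L(x_k)>f^*+\varepsilon t_k$. Then $f(x_k)\ge f^*-|\bar y|_1t_k$, so $x_k$ lies in the compact set $X_1$ for large $k$. Along a subsequence, $x_k\to s\in C\cap X$ with $f(s)\ge f^*$. Thus $s\in S$.

By (iii) there are $z_k\in F$ with $|x_k-z_k|\le\kappa t_k$ for large $k$. By (i), eventually $L(z_k)=f(z_k)\le f^*$. Since $\nabla L$ is continuous and vanishes at $s$,
$$L(x_k)-f^*\le L(x_k)-L(z_k)=o(t_k).$$
This is a contradiction.

The remaining steps use (iii) only through (8) and the inclusion $S\subset F$.

**B.** *Choice of the gauge.* Take $\delta>0$ with $\mu(t)\le t$ on $[0,\delta]$. Let $V(t)=\max_{X_t}f-f^*$, which is finite, non-negative and non-decreasing. For $t>0$ put
$$w(t)=\sup_{0<\tau\le\min(t,\delta)}\frac{\mu(\tau)}{\tau}\ +\ \begin{cases}0,&t<1,\\ V(t),&t\ge1.\end{cases}$$
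This function is finite and non-decreasing, and $w(0+)=0$ by (8). Therefore
$$\theta(s)=s+\frac1s\int_{2s}^{3s}w(t)\,dt=s+\int_2^3w(\lambda s)\,d\lambda$$
defines a gauge. For $s>0$ it satisfies $\theta(s)\ge s$ and $\theta(s)\ge w(2s)$.

The first inequality gives $p\le1/\eta$ everywhere. The second gives $2\Omega(t)\ge t\,\theta(t/2)\ge t\,w(t)$. Hence
$$\mu(t)\le2\Omega(t)\quad(0\le t\le\delta),\qquad V(t)\le V(1)+2\Omega(t)\quad(t\ge0). \tag{9}$$

**C.** *Points with small residual.* Let $\eta_0=3/\beta_1$, and choose $\delta_0\in(0,\delta]$ with $\eta_0\theta(\delta_0)\le1$. For each $t$, $p(t)$ is non-increasing in $\eta$, so $\phi$ is also non-increasing in $\eta$. Applying (5) at $\eta_0$, and then (9), we obtain
$$\phi(x,\bar y)\le f^*-\Omega(r(x))\qquad(x\in X,\ r(x)\le\delta_0,\ \eta\ge\eta_0).$$
If $r(x)=0$, then $\phi(x,\bar y)=f(x)$. Thus in this region $\phi(x,\bar y)\le f^*$, with equality exactly on $S$.

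**D.** *The other points.* Suppose there are $\eta_k\to\infty$ and $x_k\in X$ such that $r(x_k)>\delta_0$ and $\phi(x_k,\bar y)\ge f^*$ for $\eta=\eta_k$. Put $t_k=\max_m g_m^-(x_k)$. Since $p\le1/\eta_k$,
$$f(x_k)-f^*\ge\eta_k\Omega(t_k)-|\bar y|_1/\eta_k. \tag{10}$$
For large $k$ this places $x_k$ in $X_{t_k}$. By (9),
$$\eta_k\Omega(t_k)\le V(1)+2\Omega(t_k)+1.$$
Hence $t_k\to0$, and eventually $x_k\in X_1$. By (10), any limit point belongs to $S$. Its residual is therefore zero, contrary to $r(x_k)>\delta_0$.

Steps C and D, together with Theorem 1(a), prove the theorem. ∎

**II.4.1. Theorem 4.** *Let $g\in C^1$, $\bar x\in C$ and $c\in\mathbb R^N$. Suppose that*
$$\Lambda=\{y\ge0:\ y\cdot g(\bar x)=0,\ c+\nabla g(\bar x)^{T}y=0\}$$
*is not empty. Let $\mathcal F$ be the class of $C^1$ functions $f$ with $\nabla f(\bar x)=c$ that have a strict local maximum on $C$ at $\bar x$. The following are equivalent:*

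*(a) $\Lambda$ contains a qualified multiplier;*

*(b) for every $f\in\mathcal F$, some $\phi$ has a strict local saddle-point $(\bar x,\bar y)$;*

*(c) every $f\in\mathcal F$ has a smooth support at $\bar x$.*

*Moreover, there is a single $f\in\mathcal F$ for which every smooth support has a qualified multiplier. If $\Lambda$ is bounded and $\nabla g$ is locally Lipschitz, this $f$ can be chosen with a locally Lipschitz gradient.*

*Note.* In (b) and (c) the multiplier may depend on $f$. The theorem shows that one multiplier then serves for all of $\mathcal F$. The implication from (c) to (a) can fail if only $C^2$ maximands are admitted (Appendix 2, Example 4).

**II.4.2. Proof of Theorem 4.** By Theorem 3, (a) implies (b), and (b) clearly implies (c). It remains to construct the single maximand, since (c) applied to it gives (a).

Take $\bar x=0$ and fix $y^0\in\Lambda$. If all multipliers are qualified, $f=-y^0\cdot g-|x|^2$ will do. Assume that they are not.

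**A.** *Reduction to countably many tests.* For rational vectors $a,b$ put $\pi_{ab}(u)=a\cdot u^+-b\cdot u^-$. Say that $(a,b)$ *brackets* $y$ if

- $b_m>y_m$ for all $m$;
- $a_m<y_m$ when $y_m>0$;
- $a_m=0$ when $y_m=0$.

For such a pair, the identity $y\cdot g-\pi_{ab}(g)=(y-a)\cdot g^++(b-y)\cdot g^-$ gives
$$\delta_1r_y\le y\cdot g-\pi_{ab}(g)\le M\delta_2r_y. \tag{11}$$
Here $\delta_1$ and $\delta_2$ are the least and greatest of the positive numbers among the $b_m-y_m$ and $y_m-a_m$.

Call $(a,b)$ *vulnerable* if, for some $y'\in\Lambda$, the inequality $\pi_{ab}(g(x))>y'\cdot g(x)$ holds at non-zero points arbitrarily near $0$.

Every unqualified $y\in\Lambda$ is bracketed by a vulnerable pair. Indeed, Appendix 1 gives $y'\in\Lambda$, $\tau>0$ and $\xi_k\to0$ with
$$(y-y')\cdot g(\xi_k)\ge\tau\,r_y(\xi_k)>0.$$
By (11), any bracketing pair with $M\delta_2<\tau$ is vulnerable.

**B.** *The maximand.* List the vulnerable pairs as $(a^k,b^k)$, $k\ge1$, so that each occurs infinitely often. Let $y^k\in\Lambda$ be the corresponding vectors $y'$. The function $h_k=(y^k-y^0)\cdot g$ and its gradient vanish at $0$. We can therefore choose successively points $x_k\ne0$ such that
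$$|x_{k+1}|<\tfrac14|x_k|,\qquad |\nabla h_k(x)|\le1/k\ \text{ for }|x|\le2|x_k|,$$
$$\varepsilon_k:=\pi_{a^kb^k}(g(x_k))-y^k\cdot g(x_k)>0.$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(1)=1$ and support in $(1/2,2)$. The functions $\chi_k(x)=\chi(|x|/|x_k|)$ have disjoint supports.

Let $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ otherwise, and put
$$\sigma(x)=\sum_j2^{-j}\min(1,\varepsilon_1,\dots,\varepsilon_j)\,\psi(|x|^2-|x_j|^2).$$
Then $\sigma$ is smooth, vanishes at $0$ and is positive elsewhere. Only the terms with $j>k$ contribute at $x_k$, so $\sigma(x_k)<\varepsilon_k$. Define
$$f=-y^0\cdot g-\sum_k\chi_kh_k-\sigma .$$

On the support of $\chi_k$ we have $|h_k(x)|\le|x|/k$, and hence $|\nabla(\chi_kh_k)|\le K/k$. Thus $f\in C^1$, $f(0)=0$ and $\nabla f(0)=c$.

At each $x$ we can write $f(x)+\sigma(x)=-\tilde y\cdot g(x)$, where $\tilde y$ is a convex combination of $y^0$ and one $y^k$. Hence $f\le-\sigma$ on $C$, and $f\in\mathcal F$.

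Suppose that $\Lambda$ is bounded and $\nabla g$ is locally Lipschitz. On the ball $|x|\le2|x_1|$ the $\nabla h_k$ are then uniformly Lipschitz, with $|\nabla h_k|\le K|x|$ and $|h_k|\le K|x|^2$. The gradients $\nabla(\chi_kh_k)$ therefore have a common Lipschitz constant. Their supports are disjoint, so $\nabla f$ is locally Lipschitz.

**C.** Suppose that a smooth support for $f$ has an unqualified multiplier $y$. Take a vulnerable pair $(a,b)$ bracketing $y$. By (11) and (6),
$$f(x)+\pi_{ab}(g(x))\le(\varepsilon(x)-\delta_1)\,r_y(x)\le0\quad\text{near }0.$$
But $(a^k,b^k)=(a,b)$ for infinitely many $k$, and at those points $x_k$ the left side equals $\varepsilon_k-\sigma(x_k)>0$. This contradiction completes the proof. ∎

**II.5.1. Theorem 5.** *Let $0<\alpha\le1$. Suppose that $\nabla f$ and $\nabla g$ are $\alpha$-Hölder continuous near $\bar x\in C$, and that $\bar y\in\Lambda(\bar x)$ is qualified. With the gauge $\theta(s)=s^\alpha$, the pair $(\bar x,\bar y)$ is a local saddle-point for large $\eta$ if and only if, for some $K_0>0$,*
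$$|\nabla L(z,\bar y)|^{1+1/\alpha}\le K_0\,[f(\bar x)-f(z)]\qquad\text{for all }z\in F_{\bar y}\text{ near }\bar x. \tag{12}$$
*The necessity of (12) does not require the qualification.*

*Proof.* We use the abbreviations of II.3.5. For $z\in F$ near $\bar x$ and small $d$,
$$|L(z+d)-f(z)-\nabla L(z)\cdot d|\le H|d|^{1+\alpha}$$
with a fixed constant $H$.

Assume (12). Given $x$ near $\bar x$, let $z$ be a nearest point of $F$ and put $d=x-z$. By considering separately the cases $K_0|d|\le|\nabla L(z)|^{1/\alpha}$ and $K_0|d|>|\nabla L(z)|^{1/\alpha}$, we find
$$|\nabla L(z)||d|\le K_0^{-1}|\nabla L(z)|^{1+1/\alpha}+K_0^\alpha|d|^{1+\alpha}.$$
Hence $L(x)\le f^*+(H+K_0^\alpha)|d|^{1+\alpha}$. Since $|d|\le\kappa r(x)$, this gives (4).

Conversely, assume (4). We adapt the usual proof of Glaeser's inequality [14]. For $z\in F$ we have $r(z+d)\le K|d|$. So, for $z$ near $\bar x$ and small $d$,
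$$\nabla L(z)\cdot d\le f^*-f(z)+K_1|d|^{1+\alpha}.$$
Take $d$ in the direction of $\nabla L(z)$, with length $(|\nabla L(z)|/2K_1)^{1/\alpha}$. This length is small because $\nabla L(\bar x)=0$. We get $\tfrac12|\nabla L(z)||d|\le f^*-f(z)$, which is (12). ∎

**II.5.2. Corollary 1.** *Let $\nabla f$ and $\nabla g$ be Lipschitz near $\bar x\in C$, and let $\bar y\in\Lambda(\bar x)$.*

*(a) If $\bar y$ is qualified, then (3) has a local saddle-point at $(\bar x,\bar y)$ for large $\eta$ if and only if (12) holds with $\alpha=1$.*

*(b) Delete the constraints with $\bar y_m=0$, and suppose that $\bar y$ is qualified for the remaining system. Then (2), formed from all the constraints, has a local saddle-point at $(\bar x,\bar y/(1+\eta))$ for large even $\eta$ if and only if (12) holds with $\alpha=1$ for the remaining system.*

*Proof.* The inequalities in $y$ follow from feasibility and $\bar y\cdot g(\bar x)=0$. Near $\bar x$, expression (3) at $\bar y$ equals $L-\frac12\eta|e_{\bar y}|^2$. Expression (2) at $\bar y/(1+\eta)$ equals
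$$L-\tfrac12\eta\sum_m\bar y_mg_m^2\,(1+o(1)).$$
In each case the inequality in $x$, for large $\eta$, is therefore equivalent to (4) with $\theta(s)=s$ for the system concerned. Theorem 5 applies. ∎

*Note.* Result A is recovered as follows. At a regular maximum, discard the redundant constraints and count the sign restrictions as constraints. The rank condition gives (7). The second-order condition gives $f^*-f(z)\ge2\varepsilon|z-\bar x|^2$ on $F$ near $\bar x$, for some $\varepsilon>0$.

Since $|\nabla L(z)|\le K|z-\bar x|$, condition (12) with $\alpha=1$ holds even for the maximand $f+\varepsilon|x-\bar x|^2$. Thus
$$L(x)-K|e_{\bar y}(x)|^2\le f^*-\varepsilon|x-\bar x|^2\quad\text{near }\bar x.$$
A sign restriction that is satisfied makes a non-negative contribution to the left side near $\bar x$, so it can be omitted. Both conclusions of A now follow from the expansion of (2).

**II.5.3. Corollary 2.** *Let $f$ and $g$ be real analytic near a strict local maximum $\bar x$, and let $\bar y\in\Lambda(\bar x)$ be qualified. Then $(\bar x,\bar y)$ is a strict local saddle-point of $\phi$ for*
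$$\theta(s)=1/\log(1+1/s),\qquad\eta=1.$$

One fixed modification thus serves for all such problems.

*Proof.* The Łojasiewicz inequality [15, Theorem 6.4] states the following. If $u,v$ are analytic near a compact semianalytic set $Y$, and $v$ vanishes at every zero of $u$ in $Y$, then $|v|^n\le K|u|$ on $Y$ for some positive integer $n$.

Apply it to $u=f^*-f$ and $v=|\nabla L|^2$ on the intersection of $F$ with a small closed ball. It gives (12) with $\alpha=1/(2n-1)$, and hence $L\le f^*+Kr^{1+\alpha}$ near $\bar x$. For the stated gauge, $\Omega(t)/t^{1+\alpha}\to\infty$ as $t\downarrow0$. By (5), $\phi(x,\bar y)\le f^*-\frac12\beta_1\Omega(r(x))$ near $\bar x$. Strictness follows as in Theorem 1. ∎

**II.6.1. Maxima without qualification.** When (7) fails, a particular maximand may still admit a saddle-point. Let $f,g\in C^2$ and $\bar y\in\Lambda(\bar x)$. Put
$$P=\{m:\bar y_m>0\},\qquad I=\{m:\bar y_m=0=g_m(\bar x)\},\qquad Q(d)=d^{T}\nabla^2L(\bar x,\bar y)\,d.$$
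The critical cone is
$$T=\{d:\ \nabla g_m(\bar x)\cdot d=0\ (m\in P),\ \ \nabla g_m(\bar x)\cdot d\ge0\ (m\in I)\}.$$

We shall use the following growth condition: for some $\gamma>0$,
$$\max\{f(\bar x)-f(x),\,g_1^-(x),\dots,g_M^-(x)\}\ge\gamma|x-\bar x|^2\quad\text{near }\bar x. \tag{13}$$
It refers to no multiplier and is weaker than the condition in B.

**Theorem 6.** *Let $f,g\in C^2$, $\bar x\in C$ and $\bar y\in\Lambda(\bar x)$.*

*(a) Assume (13). A smooth support with multiplier $\bar y$ exists if and only if $Q\le0$ on $T$. In that case $(\bar x,\bar y)$ is a strict local saddle-point of some $\phi$. If the second derivatives are Lipschitz, the gauge $\theta(s)=s^{1/2}$ suffices. In general the exponent $1/2$ cannot be increased.*

*(b) There is a $C^2$ support with multiplier $\bar y$ for which $\Phi(x,f(x),g(x))$ has a negative definite Hessian at $\bar x$ if and only if $Q<0$ on $T\setminus\{0\}$. In that case one may take, for large even $\eta$,*
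$$f(x)+\sum_m\frac{\bar y_m}{1+\eta}\bigl[1-(1-g_m(x))^{1+\eta}\bigr]+\tfrac12B(g_I(x)), \tag{14}$$
*where $g_I=(g_m)_{m\in I}$ and $B$ is a suitable quadratic form, non-negative on the non-negative orthant.*

*Note.* Expression (14) adds to (2) the redundant constraint $B(g_I(x))\ge0$, with multiplier $1/2$. The use of redundant quadratic constraints to strengthen a Lagrangian goes back to Shor [16].

**II.6.2. Proof of Theorem 6.** Take $\bar x=0$.

**A.** *Necessity.* For $d\in T$ we have $r(td)=O(t^2)$ as $t\downarrow0$. By (6),
$$f^*\ge\Phi(td,f(td),g(td))\ge f^*+\tfrac12t^2Q(d)+o(t^2).$$
This proves necessity in both parts.

**B.** *Sufficiency in (a).* Consider $x$ near $0$ with $L(x)\ge f^*$. Then $f^*-f(x)\le|\bar y|_1r(x)$, so (13) gives $|x|^2\le Kr(x)$. Consequently $x$ violates the linear conditions defining $T$ by at most $r(x)+K|x|^2\le Kr(x)$.

By Hoffman's lemma [17], the distance to a non-empty polyhedron is at most a constant times the largest violation. So the nearest point $d\in T$ satisfies $|x-d|\le Kr(x)$. Also $|d|\le|x|$, since $T$ is a convex cone. Hence
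$$Q(x)\le Q(d)+K|x||x-d|\le Kr(x)^{3/2}.$$
Taylor's formula now gives
$$L(x)-f^*\le Kr(x)^{3/2}+o(|x|^2).$$

Since $|x|^2\le Kr(x)$, relation (8) holds for a small closed ball $X$. By (13), $S=\{0\}$. Steps B–D of II.3.5 therefore give a strict local saddle-point.

If the second derivatives are Lipschitz, the remainder is $O(|x|^3)=O(r(x)^{3/2})$. Theorem 1(b) then applies with $\theta(s)=s^{1/2}$. Example 3 of Appendix 2 shows that this exponent is the best possible.

**C.** *Sufficiency in (b).* Let $E=\{d:\nabla g_m(0)\cdot d=0,\ m\in P\}$, $A=\nabla g_I(0)$ and $R=AE$. Choose $\varepsilon>0$ so that $Q(d)+\varepsilon|d|^2<0$ on $T\setminus\{0\}$. This form is negative definite on the subspace $E\cap\ker A$. Therefore the maximum
$$W(u)=\max\{Q(d)+\varepsilon|d|^2:\ d\in E,\ Ad=u\},\qquad u\in R,$$
is attained at a point that depends linearly on $u$. Thus $W$ is a quadratic form on $R$, and $W(u)<0$ if $u\in R$, $u\ge0$ and $u\neq0$.

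Let $\Pi$ be the orthogonal projection onto $R$, and put
$$B(u)=-W(\Pi u)+\lambda|u-\Pi u|^2.$$
On the non-negative unit vectors, the first term is positive wherever the second vanishes. By compactness, $B$ is non-negative on the orthant for large $\lambda$. This is the argument of Finsler and Debreu [18].

For $d\in E$ we have $Q(d)+B(Ad)\le-\varepsilon|d|^2$. The gradient of (14) vanishes at $0$, and its Hessian form there is
$$Q(d)+B(Ad)-\eta\sum_{m\in P}\bar y_m(\nabla g_m(0)\cdot d)^2.$$
By the same compactness argument, this form is negative definite for large $\eta$. Hence (14) has a strict local maximum at $0$ and defines the required support. ∎

## III. Game-Theoretical and Economic Interpretation

**III.1. What is gained.** Under the hypotheses of Theorem 3, the zero-sum game with payoff $\phi$ has a solution in pure strategies. The best replies to $\bar y$ are exactly the constrained maximizers.

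There are two limitations. In general the gauge depends on the problem, although Corollary 2 removes this dependence for strict local maxima of analytic problems. Also, $\phi$ need not be concave in $x$ (Example 2). A negative definite Hessian, which is the property used in [1] for gradient processes, is attainable exactly in the case described by Theorem 6(b).

**III.2. Prices.** Regard $g_m(x)$ as the unused supply of commodity $m$. The marginal price implied by (N.5) is
$$y_me^{-\eta\theta(g_m)}+\eta\,\theta(g_m^-).$$
It is continuous and non-decreasing in the demand for that commodity alone, and it equals $y_m$ when the market clears.

Theorem 4 says that, if all $C^1$ maximands with a given gradient are to be accommodated, more elaborate continuously differentiable tariffs achieve nothing further. Theorem 5 measures how steep the price schedule must be. With Lipschitz gradients and a qualified multiplier, a loss of at least $\gamma|z-\bar x|^q$ on $F_{\bar y}$, where $\gamma>0$ and $q\ge2$, is supported locally by the gauge $s^{1/(q-1)}$.

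**III.3. Decentralization.** Suppose $f(x)=\sum_nf_n(x_n)$ and $X$ is a product set. Give manager $n$ the payoff
$$f_n(x_n)+\sum_m\bigl[y_mp(g_m(x))-\eta\,\Omega(g_m^-(x))\bigr],$$
and give custodian $m$ the payoff $-y_mp(g_m(x))$. Each payoff differs from $\phi$, or from $-\phi$, by terms that the player does not control. Every saddle-point on $X$ is therefore a Nash equilibrium of this game.

## Appendix 1

**Lemma.** *If $y\in\Lambda(\bar x)$ is not qualified, there are $y'\in\Lambda(\bar x)$, $\tau>0$ and $\xi_k\to\bar x$ such that*
$$(y-y')\cdot g(\xi_k)\ge\tau\,r_y(\xi_k)>0.$$

The argument is the standard variational one for error bounds; compare [19].

*Proof.* Put $\rho=|e_y|$. Since (7) fails, there are $x_k\to\bar x$ with $\operatorname{dist}(x_k,F_y)>k\rho(x_k)$. Let $\xi_k$ minimize $\rho(x)+|x-x_k|/k$ over $\mathbb R^N$. Then
$$|\xi_k-x_k|\le k\rho(x_k)<\operatorname{dist}(x_k,F_y)\le|x_k-\bar x|.$$
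Hence $\xi_k\notin F_y$ and $\xi_k\to\bar x$.

The function $\rho^2$ is $C^1$, with gradient $2\nabla g^{T}e_y$. Put $w^k=e_y(\xi_k)/\rho(\xi_k)$. Minimality gives $|\nabla g(\xi_k)^{T}w^k|\le1/k$. Along a subsequence, $w^k\to w$ with $|w|=1$ and $\nabla g(\bar x)^{T}w=0$.

We have $w_m\le0$ if $y_m=0$, and $w_m=0$ if $g_m(\bar x)>0$. Therefore $y'=y-2\tau w$ belongs to $\Lambda(\bar x)$ for small $\tau>0$.

If $w_m\neq0$, the $m$-th component of $e_y(\xi_k)$ is eventually non-zero, and so equals $g_m(\xi_k)$. Thus, for large $k$,
$$(y-y')\cdot g(\xi_k)=2\tau\,(w\cdot w^k)\,\rho(\xi_k)\ge\tau\,r_y(\xi_k)>0.\qquad∎$$

In particular $y'\ne y$, so a unique multiplier is qualified. If $g$ is affine, then $(y-y')\cdot g$ vanishes identically, so every multiplier is qualified.

## Appendix 2

In all the examples $\bar x=0$.

**Example 1. Gauges other than $\theta(s)=s$ are needed.** Let
$$f=-x_1^{2n}+x_1x_2-x_2,\qquad g=x_2,\qquad n\ge2.$$
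The origin is a strict local maximum, with the unique multiplier $\bar y=1$. On $F_{\bar y}=\{x_2=0\}$, $|\nabla L|$ is of exact order $|x_1|$. Hence (12) holds exactly for $\alpha\le1/(2n-1)$. Neither (2) nor (3) has a local saddle-point there. If $x_1^{2n}$ is replaced by $e^{-1/x_1^2}$, no power gauge suffices, but Theorem 3 still applies.

**Example 2. A saddle-point of (2) outside B and C.** Let
$$f=-x_1^4+x_1^2x_2+x_2^2-x_2,\qquad g=x_2.$$
Again $\bar y=1$. On $F_{\bar y}$ we have $|\nabla L|^2=x_1^4+16x_1^6$ and $f(0)-f=x_1^4$. By Corollary 1, both (2) and (3) have local saddle-points.

However, $Q$ vanishes on $T$. Moreover, for any modification that adds a function of $x_2$ to $f$, the second derivative in $x_1$ at $(0,x_2)$ is $2x_2$. No such modification is concave near the origin.

**Example 3. The exponent in Theorem 6.** This example is of the type studied by Anitescu [20]. Write $(x_1,x_2)=(\varrho\cos\vartheta,\varrho\sin\vartheta)$ and put
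$$q_j=\varrho^2\cos(2\vartheta+2\pi j/3),\qquad g_j=x_3-q_j\qquad(j=1,2,3).$$
The $q_j$ are quadratic forms of trace zero. They sum to zero, and $\max_jq_j\ge\varrho^2/2$.

Take $f=-x_3+x_1^3$, and let $\Delta$ denote the left side of (13). Then $x_3-x_1^3\le\Delta$ and $\varrho^2/2-x_3\le\Delta$. Near the origin this gives $\varrho^2\le8\Delta$ and $|x_3|\le9\Delta$, so (13) holds.

The multipliers form the unit simplex, $T$ is the plane $d_3=0$, and $Q=-2\sum_j y_jq_j$. Since $Q$ has trace zero, $Q\le0$ on $T$ only for $\bar y=(\frac13,\frac13,\frac13)$. For this multiplier $L=x_1^3$ and $r(t,0,0)=t^2$. Hence (4) holds with $\theta(s)=s^\alpha$ only if $\alpha\le1/2$.

For $f=-x_3+\varrho^2/4$ the maximum is still strict, but $Q$ has positive trace on $T$ for every multiplier. No smooth support exists, although the Mangasarian–Fromovitz constraint qualification holds.

**Example 4. The class of maximands in Theorem 4.** Let $g=(x_1x_2,-x_1x_2)$ and $c=0$. For every multiplier, $F_y$ is the union of the two axes and $r_y=|x_1x_2|$. So no multiplier is qualified.

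Let $f\in C^2$ have a strict local maximum on $C$ at the origin, with $f(0)=0$. Write $f_{12}$ for its mixed second derivative. Then
$$f(x)=f(x_1,0)+f(0,x_2)+x_1x_2\,[f_{12}(0)+o(1)].$$
Choose $\bar y\ge0$ with $\bar y_2-\bar y_1=f_{12}(0)$. Then $L(x,\bar y)\le o(1)\,r_{\bar y}(x)$ as $x\to0$.

In a small closed ball, points with $L\ge0$ whose residuals tend to zero must tend to the origin. Hence (8) holds, and steps B–D of II.3.5 give a strict local saddle-point for every such $f$.
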